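# Battery Augmentation without Spare Drones for the Drone Delivery Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple drone delivery scheduling problem, $m$ drones with battery budget $B$ serve deliveries that have fixed time intervals, costs and profits. Known greedy algorithms reach the optimum profit if they may use spare drones. We ask whether a larger battery can achieve this in polynomial time with no spare drone. Let $\Delta$ be the maximum degree of the interval graph. Unless P = NP, no constant multiple of $B$ suffices, even when $m\ge\Delta-\Delta^{\epsilon}$ for a fixed $\epsilon>0$. In fact, it is NP-hard to approximate within any constant the least battery with which $m$ drones serve all deliveries. In contrast, a battery of $7B$ reaches the optimum profit when $m\ge\Delta$. We also approximate the least battery within $7(\Delta+1-m)$ when $m\le\Delta$, and within $4$ for every feasible $m$ when each cost equals the length of its interval.

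## 1 Introduction

*Motivation:* A truck can carry only a fixed number of drones. An operator who cannot compute an optimal schedule may therefore prefer larger batteries to more drones. The known guarantees do not offer this choice. Let $f(m)$ be the optimum profit of $m$ drones with budget $B$. The analysis of Jana and Mandal [1] shows that $m+\Delta$ drones with budget $2B$ earn at least $f(m)$. Their $\frac14$-approximation follows by discarding the spare drones and the excess load, and the first of these steps is why they assume $m\ge\Delta$.

*Challenges:* Without spare drones, the whole fleet may be in the air at once. A delivery must then go to whichever drone has just returned, however much energy that drone has used. Long chains of such forced choices can concentrate the cost on one drone. Dropping a few deliveries would break these chains, but we want the full optimum profit.

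*Battery augmentation problem:* We ask for a constant $\alpha$ and a polynomial-time algorithm that earns $f(m)$ using $m$ drones with budget $\alpha B$. When all deliveries can be served, this amounts to approximating the least sufficient battery, which we call the *minimum battery problem* (MBP). The condition $m\ge\Delta$ is unnecessary for approximating the profit within a constant. For our question it turns out to be the right condition, up to an additive term $\Delta^\epsilon$.

### 1.1 Our Contributions

- For all constants $\alpha\ge1$ and $\epsilon>0$, MBP is NP-hard to approximate within $\alpha$, even with costs in $\{0,1\}$ and $m\ge\Delta-\Delta^\epsilon$. Unless NP has quasi-polynomial time algorithms, the best polynomial-time ratio for $n$ deliveries is $\Omega(\log\log n/\log\log\log n)$.
- In polynomial time, $m$ drones earn at least $f(m)$ with budget $7B$ if $m\ge\Delta$, and with budget $3B$ if $m>\Delta$. For feasible $m\le\Delta$, MBP has a $7(\Delta+1-m)$-approximation.
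- If each cost equals the length of its interval, MBP has a $4$-approximation for every feasible $m$.

### 1.2 Related Works

*Sorbelli et al.* [2] introduced the scheduling problem. After [1], *Anupam et al.* [3] showed that $2m+\Delta$ drones with the original budget earn $f(m)$. The framework of *Fleischer et al.* [4], combined with an FPTAS for one drone [5], earns $(1-1/e-\epsilon)f(m)$ for every $m$. Minimizing the fleet for a fixed battery is bin packing with interval conflicts. *Epstein and Levin* [6] gave a $\frac73$-approximation for it; see also [7]. *Fischetti et al.* [8] studied the case where costs are interval lengths.

MBP is makespan scheduling with incompatible jobs, introduced by *Bodlaender et al.* [9], restricted to interval graphs. Their algorithm for general graphs needs more machines than colours in a given colouring. Disjoint cliques admit a PTAS [10], and block graphs admit a 2-approximation [11]. For interval graphs, a result of *Bodlaender and Jansen* [12] excludes ratios below $5/4$. The NP-hardness of three-commodity routing in acyclic Eulerian instances, due to *Vygen* [13], readily gives $3/2$. We know of no stronger earlier bound.

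*Dokka and Goerigk* [14] exclude constant ratios for multi-level bottleneck assignment, and this carries over to min-max disjoint paths in acyclic digraphs [15]. Those problems can forbid individual transitions or leave arcs unused. In MBP every delivery must be served, and any idle drone may serve it. Our reduction overcomes this with a double recursion. Its basic gadget follows *Even et al.* [16], with degrees balanced as in [13]. Amplifying a disjoint-paths gadget along a tree is also used for confluent flows [17].

Our algorithms use the classical rule that pairs large items with small loads [18]. For more than $\Delta$ colours, balanced colourings of general weighted graphs are studied in [19]. The point of Section 4 is to reach $m\le\Delta$.

Section 2 gives the model, and Section 3 proves the lower bound. Sections 4 and 5 present the two algorithms. Section 6 concludes.

## 2 Model and Problem Formulation

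### 2.1 Model

Delivery $j\in\{1,\dots,n\}$ has a closed interval $I_j=[t_j^L,t_j^R]$, a cost $c_j\ge0$ and a profit $p_j\ge0$. We index the deliveries so that $t_1^L\le\dots\le t_n^L$. Two deliveries *conflict* if their intervals meet. The resulting interval graph has maximum degree $\Delta$ and clique number $\omega$.

A set $S$ of deliveries is *compatible* if it contains no conflict. Its total cost is $\mathcal W(S)$ and its total profit is $\mathcal P(S)$. Table 1 collects the main symbols.

**Problem 1 (MDSP).** Given $m$ and $B>0$, find $m$ disjoint compatible sets, each of cost at most $B$, with maximum total profit. The optimum is denoted by $f(m)$.

**Definition 1.** A *schedule* is a partition of all deliveries into $m$ compatible sets, some possibly empty. Its *load* is the largest cost of one of these sets.

A schedule exists exactly when $m\ge\omega$, and greedy colouring then finds one. We call such an $m$ *feasible*.

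**Problem 2 (MBP).** Given a feasible $m$, find a schedule of minimum load. The optimum is denoted by $B^*$.

Both problems are trivial when $m>n$.

### 2.2 Network Formulation

**Definition 2.** A *network* is an acyclic directed multigraph with nonnegative arc costs, a source $s$ with no incoming arc, and a sink $t$ with no outgoing arc. Every other node is *balanced*: its in-degree equals its out-degree. The *width* is the out-degree of $s$. A *routing* is a partition of all arcs into $s$–$t$ paths, and its *load* is the largest cost of one of these paths.

Choosing a routing is the same as choosing, at every inner node, a bijection from incoming to outgoing arcs.

**Lemma 1.** *A network of width $m$ can be converted in polynomial time into an MBP instance with $m$ drones and one delivery per arc, whose schedules are exactly the routings.*

*Proof.* Take a topological order $s=v_0,\dots,v_r=t$. Give the arc $v_xv_y$ the interval $[2x+1,2y]$, and keep its cost. The arcs of a path are then compatible.

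For $0\le i<r$, the point $2i+1$ belongs to the intervals of the arcs with $x\le i<y$. By balance, there are exactly $m$ such arcs. Every set of a schedule therefore contains exactly one of them. Hence the ranges $[x,y)$ of its arcs partition $[0,r)$, and the set is an $s$–$t$ path. ∎

## 3 Delivery with an Arbitrary Fleet

Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_a$ and $b$ clauses, each with three distinct literals. Put $|\varphi|=a+b$ and $g_q=q(q+1)/2$. We construct networks $H_0,H_1,\dots$ such that the minimum load of $H_q$ is at most $q$ if $\varphi$ is satisfiable, and at least $g_q$ otherwise.

The idea is as follows. A distinguished arc can be reached at cost zero only along a path that spells out a truth assignment. If that assignment violates a clause, the path pushes an already expensive drone onto a further expensive arc. Otherwise the distinguished arc is reached by a drone that has paid an entrance cost. Iterating makes these entrance costs accumulate.

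### 3.1 Construction

The network $H_0$ is a single arc of cost $0$. Suppose that $H_q$ has been built and has width $N$. We define a *core* $K$, some of whose arcs have one end unattached for now.

1. Create nodes $u_0,\dots,u_a$. For each literal $\ell\in\{x_i,\neg x_i\}$, create a directed path from $u_{i-1}$ to $u_i$, called the *branch* of $\ell$. For every clause $k$ containing $\ell$, this branch has $N$ special arcs, called *gates* of $k$. No two gates share a node, and no gate touches any of $u_0,\dots,u_a$.
2. For each clause $k$, create a node $y_k$ and a copy $H^k$ of $H_q$, with source $s_k$ and sink $s'_k$. For each of the $3N$ gates of $k$, add an arc from $s'_k$ to its tail and an arc from its head to $y_k$.
3. Add one *control arc* entering $u_0$, one *outlet* leaving $u_a$, and $N$ *free arcs* leaving each $y_k$.
4. Balance every node. If it lacks incoming arcs, add the missing number and call them *entrances*. If it lacks outgoing arcs, add the missing number and call them *exits*.

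Entrances cost $1$ and exits cost $q$. Arcs of the copies $H^k$ keep their costs, and all other arcs cost $0$. The core is acyclic: order the copies first, then the branches, and then the nodes $y_k$. We use two consequences of step 4.

- The only arcs entering $s_k$ are $N$ entrances.
- The only arcs leaving the tail of a gate are that gate and one exit.

Next we define networks $G_0,G_1,\dots$, each with a distinguished outlet entering its sink. The network $G_0$ is a single arc of cost $0$, which is its outlet.

To build $G_{i+1}$, take a copy of $K$. Its control arc starts at $s$. Its outlet, free arcs and exits end at $t$. For every entrance $e$, take a separate copy of $G_i$ and identify its source and sink with $s$ and $t$. Then redirect the outlet of this copy to a new node, and make that node the tail of $e$. The outlet of $G_{i+1}$ is the outlet of $K$.

Finally, put $H_{q+1}=G_{g_{q+1}}$.

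### 3.2 Analysis

**Lemma 2.** *If $\varphi$ is satisfiable, then $H_q$ has a routing of load at most $q$.*

*Proof.* The claim holds for $q=0$; assume it for $q$. We show by induction on $i$ that $G_i$ has a routing of load at most $q+1$ in which the path through the outlet costs $0$. This is clear for $G_0$.

In $G_{i+1}$, use such a routing in every attached copy of $G_i$. Every entrance of $K$ is then reached at cost $0$.

Fix a satisfying assignment. Route one path from the control arc to the outlet along the branches of the *false* literals. It costs $0$.

For each clause $k$, route the $N$ paths entering $s_k$ through $H^k$ with cost at most $q$ each. Choose a true literal of $k$. Continue these paths through the $N$ gates of $k$ on the branch of that literal, one gate per path, and then through $y_k$ and the free arcs. These paths are arc-disjoint from each other and from the control path. Each costs at most $1+q$.

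We have now used the control arc, the outlet, all free arcs and all arcs of the copies $H^k$. The unused arcs are still balanced at every node of $K$. They therefore split into paths, each consisting of an entrance, arcs of cost $0$, and an exit. Each such path costs $1+q$. ∎

**Lemma 3.** *If $\varphi$ is unsatisfiable, then every routing of $H_q$ has load at least $g_q$.*

*Proof.* The claim holds for $q=0$; assume it for $q$. We prove the following by induction on $i$.

$(*)$ In every routing of $G_i$ with load less than $g_{q+1}$, the path through the outlet costs at least $i$.

For $i=g_{q+1}$, this shows that no such routing exists, as required. The case $i=0$ is trivial.

Consider a routing of $G_{i+1}$ with load less than $g_{q+1}$, and let $P$ be the path through its outlet. The routing induces a routing of each attached copy of $G_i$ and of each $H^k$. The induced paths are subpaths of the original paths.

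If $P$ contains an entrance of $K$, then it reaches that entrance through the outlet of a copy of $G_i$. By $(*)$ for this copy, $P$ costs at least $i+1$.

Suppose instead that $P$ enters $K$ by the control arc. A path that leaves the branches cannot return to them, so $P$ traverses one whole branch for every variable. Declare the literals of these branches false. Some clause $k$ then has three false literals, so $P$ contains every gate of $k$.

By the induction on $q$, some path $Q$ of the routing has cost at least $g_q$ inside $H^k$. It reached $s_k$ by an entrance, so $Q\ne P$. From $s'_k$ it moves to the tail of a gate of $k$. That gate belongs to $P$, so $Q$ takes the exit. Hence $Q$ costs at least
$$1+g_q+q=g_{q+1},$$
a contradiction. This proves $(*)$. ∎

**Lemma 4.** *For an absolute constant $\kappa$, the network $H_q$ has at most $(\kappa|\varphi|)^{(q+1)^{2q}}$ arcs. It can be built in time polynomial in this bound.*

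*Proof.* Let $n_q$ be the number of arcs of $H_q$, and put $X_q=\kappa|\varphi|n_q$. Since $N\le n_q$, we can choose $\kappa$ so that $K$ has at most $X_q/2$ arcs. Then $G_{i+1}$ has at most $X_q$ times as many arcs as $G_i$. Thus $n_{q+1}\le X_q^{g_{q+1}}$ and $X_{q+1}\le X_q^{g_{q+1}+1}$. Now use $X_0=\kappa|\varphi|$ and $g_i+1\le(q+1)^2$ for $i\le q$. The construction is explicit, which gives the time bound. ∎

**Theorem 1.** *For all constants $\alpha\ge1$ and $\epsilon>0$, there is an integer $B$ for which it is NP-hard to distinguish $B^*\le B$ from $B^*>\alpha B$. This holds even with costs in $\{0,1\}$ and $m\ge\Delta-\Delta^\epsilon$.*

*Moreover, for some $c>0$, MBP has no polynomial-time approximation with ratio $c\log\log n/\log\log\log n$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

*Proof.* Choose an integer $q$ with $(q+1)/2>\alpha$, and put $B=q$. In $H_q$, subdivide every arc of cost greater than $1$ into arcs of cost $1$. Lemmas 1–4 give a polynomial-time reduction from 3-SAT with the stated gap.

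Suppose this network has $n_0$ arcs. Add $R=n_0^{\lceil1/\epsilon\rceil}$ arcs of cost $0$ from $s$ to $t$. Each is a path by itself, so $B^*$ does not change. Their intervals meet all other intervals. Hence $\Delta=n_0+R-1\ge R$ and $m>R$, which gives $\Delta-m<n_0\le\Delta^\epsilon$.

For the second statement, take $q+1=\lfloor\log\log|\varphi|/\log\log\log|\varphi|\rfloor$. Then $(q+1)^{2q}\le\log^2|\varphi|$, so $H_q$ has $n\le2^{O(\log^3|\varphi|)}$ arcs. The gap $(q+1)/2$ is $\Omega(\log\log n/\log\log\log n)$. ∎

**Corollary 1.** *Fix $\alpha\ge1$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm always earns $f(m)$ with $m$ drones of budget $\alpha B$, even for unit profits and $m\ge\Delta-\Delta^\epsilon$.*

*Proof.* If $B^*\le B$, then $f(m)=n$, and the algorithm must return a schedule of load at most $\alpha B$. If $B^*>\alpha B$, no such schedule exists. ∎

Zero costs are not essential. Replacing each $c_j$ by $nc_j+1$ changes the optimum to a value in $[nB^*,n(B^*+1)]$, so the gap remains unbounded.

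## 4 Delivery with a Large Fleet

Throughout this section $m$ is feasible. Put $d=\max\{0,\Delta+1-m\}$. Let $\gamma=3$ if $d=0$, and $\gamma=7d$ otherwise.

### 4.1 Balancing Batches

**Definition 3.** Let $F$ be a set of drones, and consider a batch of at most $|F|$ weighted objects. To *balance* the batch on $F$, first pad it to size $|F|$ with objects of weight $0$. Then give the objects, in non-increasing order of weight, to the drones of $F$, in non-decreasing order of weight received so far.

**Lemma 5.** *Suppose that a sequence of batches is balanced, each on some set of at least $h>0$ drones. If every object weighs at most $L$ and the total weight is $W$, then no drone receives more than $L+\max\{0,W-L\}/h$.*

*Proof.* Let $w_i$ be the current weight of drone $i$. Put
$$M=\max\{L,\max_i w_i\},\qquad \Phi=\sum_i\min\{w_i,M-L\}.$$
No term of $\Phi$ ever decreases.

Suppose that a batch balanced on $F$ raises $M$ by $\delta>0$, and let drone $i$ attain the new maximum. It receives at least $\delta$, and its previous weight was at least $M+\delta-L$. Every drone before $i$ in the order of $F$ also receives at least $\delta$. Every drone from $i$ onwards already had weight at least $M+\delta-L$. In both cases the drone's term in $\Phi$ grows by at least $\delta$.

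Thus $\Phi\ge h(M-L)$ throughout. If finally $M>L$, the heaviest drone contributes $L$ less than its weight to $\Phi$. Hence $\Phi\le W-L$, and the bound follows. ∎

### 4.2 The Algorithm

Let $A_j$ be the set of deliveries $i<j$ that conflict with $j$. All their intervals contain $t_j^L$, so $|A_j|\le m-1$. The order of the launch times gives
$$i<j\le k\ \text{ and }\ i\in A_k\quad\Longrightarrow\quad i\in A_j. \tag{1}$$
In particular, $|A_{j+1}|\le|A_j|+1$.

If $A_j\ne\emptyset$, let $C_j$ be the set of deliveries $k\ge j$ that conflict with some member of $A_j$. This is a run of consecutive indices beginning with $j$.

**Lemma 6.** *If $A_j\neq\emptyset$, then $|A_j|+|C_j|\le\Delta+1$. If $j'$ is the first delivery after $C_j$, then $|A_{j'}|\le\Delta-|A_j|$.*

*Proof.* The member of $A_j$ that ends last conflicts with every other member of $A_j\cup C_j$. This proves the first bound.

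By (1), $A_{j'}\subseteq C_j$. If $j\notin A_{j'}$, the second bound follows from the first. Otherwise $j$ conflicts with all of $A_j$, with all of $A_{j'}\setminus\{j\}$, and with $j'$. Hence $|A_j|+|A_{j'}|\le\Delta$. ∎

The algorithm links certain deliveries into short chains, and gives each chain to one drone. A drone is *free at $j$* if every delivery given to it so far ends before $t_j^L$.

**Algorithm 1 (BatchAlgoForMBP)**

1. If $m=1$ or $m<7d$, return any schedule. Otherwise set $\theta=\lfloor m/2\rfloor$ if $d=0$, and $\theta=\lfloor2\Delta/3\rfloor+1$ if $d\ge1$.
2. Cut $1,\dots,n$ into consecutive *blocks*. If the first remaining delivery $j$ has $|A_j|<\theta$, the next block is $\{j\}$. Otherwise it is the *large block* $C_j$.
3. Call the first $m-\theta$ deliveries of a block *regular* (all of them if the block is shorter). Call the others *late*. A late delivery $z$ is *crowded* if $|A_z|>\theta$.
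4. For each large block $C_j$ that has late deliveries:
   - Give distinct colours from $\{1,\dots,m\}$ to the members of $A_j$ and the regular deliveries of $C_j$.
   - In index order, give each late $z$ a colour absent from $A_z$.
   - If $z$ is crowded, create a *link* $i\to z$, where $i$ is the last earlier member of $A_j\cup C_j$ with the colour of $z$.
5. Call the maximal chains of links *trips*. An unlinked delivery is a trip by itself. The weight of a trip is its total cost.
6. Process the blocks in order. For the block starting at $j$, balance the trips that begin with its regular deliveries on the drones free at $j$. Then, for each late uncrowded $z$ in order, balance the single trip beginning with $z$ on the drones free at $z$.

The algorithm runs in polynomial time. In the next two lemmas, assume that it does not stop in step 1. Then $1\le\theta<m$ and $2\theta\ge\Delta$.

**Lemma 7.** *Steps 2–5 are well defined. The first delivery $j$ of every block has $|A_j|\le\theta$, and every block has at most $d$ late deliveries. The trips partition the deliveries into compatible sets of size at most $d+1$.*

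*Proof.* Initially $A_1=\emptyset$. If $|A_j|<\theta$, then $|A_{j+1}|\le\theta$. If $|A_j|=\theta$, Lemma 6 gives $|A_{j'}|\le\Delta-\theta\le\theta$ at the start $j'$ of the next block.

Thus a large block $C_j$ has $|A_j|=\theta$ and $|C_j|\le\Delta+1-\theta\le m-\theta+d$. It has at most $d$ late deliveries. If $d=0$, there are no links and we are done. Assume now that $d\ge1$.

Step 4 begins by using every colour exactly once. For a late $z$, we have $A_z\subseteq A_j\cup C_j$ and $|A_z|\le m-1$. So a colour is available, and the last earlier delivery of that colour ends before $t_z^L$.

Within one block, a delivery is the tail of at most one link. Such a tail ends before a delivery of that block starts, so it lies in no $A_k$ with $k$ in a later block. The links therefore form disjoint compatible chains.

It remains to bound their length. Let $z\in C_j$ be crowded, and suppose that $z\in A_k$ for a later large block $C_k$. We have
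$$|A_z\cap A_j|\ \ge\ (\theta+1)-(|C_j|-1)\ \ge\ 2\theta-\Delta+1 .$$
Also, $z$ conflicts with the other $\theta-1$ members of $A_k$, and $A_k\cap A_j=\emptyset$ by the definition of $C_j$. Hence $z$ has degree at least $3\theta-\Delta>\Delta$, which is impossible. So all links of a trip are created in the same block, and there are at most $d$ of them. ∎

**Lemma 8.** *Algorithm 1 returns a schedule. Every batch is balanced on at least $h$ drones, where $h=m/2$ if $d=0$ and $h=(m-5d+2)/3$ if $d\ge1$.*

*Proof.* Consider a moment when step 6 uses the drones free at $j$. All trips assigned so far begin at indices below $j$. A drone that is not free therefore holds a member of $A_j$, or a link $i\to k$ with $i<j\le k$ and $i\notin A_j$.

Such a link cannot come from a block starting at an index $j'\ge j$. That would give $i\in A_{j'}$, and hence $i\in A_j$ by (1).

If $j$ starts a block, there is thus no such link, and at least $m-\theta$ drones are free. These suffice for the regular deliveries. If $j$ is late and uncrowded, then $|A_j|\le\theta$ and its block has at most $d-1$ links. At least $m-\theta-d+1$ drones are then free.

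Substituting $\theta$, and $\Delta=m+d-1$ when $d\ge1$, gives the stated positive values of $h$. Every trip goes to a drone whose earlier deliveries all end before the trip starts. So the result is a schedule. ∎

**Lemma 9.** *If every cost is at most $B$ and the total cost is at most $(m+1)B$, then Algorithm 1 returns a schedule of load at most $\gamma B$.*

*Proof.* If the algorithm stops in step 1, then $m+1\le\gamma$ and the claim is immediate. Otherwise apply Lemma 5 with $L=(d+1)B$ and with $h$ from Lemma 8. For $d=0$, the load is at most $B+mB/(m/2)=3B$. For $d\ge1$, we have $m\ge7d$, and the load divided by $B$ is at most
$$d+1+\frac{3(m-d)}{m-5d+2}\ \le\ d+1+\frac{9d}{d+1}\ \le\ 7d. \qquad ∎$$

**Theorem 2.** *Algorithm 1 approximates MBP within $3$ if $m>\Delta$, and within $7(\Delta+1-m)$ if $\omega\le m\le\Delta$.*

*Proof.* Every cost is at most $B^*$, and the total cost is at most $mB^*$. Apply Lemma 9 with $B=B^*$. ∎

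**Theorem 3.** *Given an MDSP instance with $m\ge\Delta$, one can find in polynomial time $m$ disjoint compatible sets with total profit at least $f(m)$, each of cost at most $7B$. If $m>\Delta$, each cost is at most $3B$.*

*Proof.* Discard the deliveries with $c_j>B$. Since $m\ge\Delta$, any clique with $m+1$ members is an entire connected component. Put $c'_j=\lfloor nc_j/B\rfloor$.

Find a set $J$ of maximum profit that satisfies $\sum_{j\in J}c'_j\le mn$ and omits at least one delivery from each such component. The usual knapsack dynamic program does this with $O(mn^2)$ states. It lists the deliveries component by component, and uses one extra bit to record whether a delivery of the current component has been omitted.

The deliveries of an optimal solution satisfy both conditions, so $\mathcal P(J)\ge f(m)$. Also, $J$ has clique number at most $m$, and
$$\mathcal W(J)\le\frac Bn(mn+n)=(m+1)B.$$
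Apply Lemma 9 to $J$. Here $d\le1$, and $d=0$ if $m>\Delta$. ∎

## 5 Delivery with Flight-Time Costs

A drone is airborne throughout $I_j$, so it is natural to take $c_j=t_j^R-t_j^L$. We now show that MBP then has a constant approximation for every feasible $m$.

Sort the $2n$ endpoints, putting launches before rendezvous at equal times. Regard them as nodes $v_1,\dots,v_{2n}$, and add $s=v_0$ and $t=v_{2n+1}$. *Slot* $\sigma\in\{0,\dots,2n\}$ lies between $v_\sigma$ and $v_{\sigma+1}$.

Each delivery gives an arc between its two endpoints. If $\beta_\sigma$ delivery arcs span slot $\sigma$, add $m-\beta_\sigma$ *idle arcs* of cost $0$ from $v_\sigma$ to $v_{\sigma+1}$. This is a network of width $m$. Every routing gives a schedule of the same load, and conversely.

The length $\lambda_\sigma$ of a slot is its duration if $\beta_\sigma>0$, and $0$ otherwise. Thus $c_j$ is the total length of the slots that delivery $j$ spans.

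**Definition 4.** A slot is *quiet* if $\beta_\sigma\le m/2$. The idle arcs of quiet slots are *rest arcs*. A pair of quiet slots $\sigma<\tau$ is *clearable* if there are arc-disjoint paths, one beginning with each delivery arc that spans $\sigma$, each ending with a rest arc of a slot in $(\sigma,\tau]$.

One maximum-flow computation tests clearability and finds the paths. Slots $0$ and $2n$ are quiet. Any routing shows that $(\sigma,2n)$ is clearable for every quiet $\sigma<2n$.

**Algorithm 2 (FlowAlgoForMBP)**

1. Set $\sigma_0=0$. While $\sigma_i<2n$, let $\sigma_{i+1}$ be the first quiet slot $\tau>\sigma_i$ for which $(\sigma_i,\tau)$ is clearable, and record the paths.
2. Choose a routing that contains every recorded path as a subpath.
3. Cut its paths just before every rest arc, and call the pieces *legs*. The weight of a leg is the total length of the quiet slots spanned by its delivery arcs.
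4. For each quiet $\sigma$ in increasing order, balance the legs starting at $v_\sigma$ on the drones whose latest leg ends at $v_\sigma$. For $\sigma=0$, use all drones.

**Lemma 10.** *Algorithm 2 returns a schedule in polynomial time. Every batch is balanced on at least $m/2$ drones.*

*Proof.* Step 1 uses $O(n)$ flow computations. The paths recorded for $(\sigma_i,\sigma_{i+1})$ are arc-disjoint, and their inner nodes lie among $v_{\sigma_i+1},\dots,v_{\sigma_{i+1}}$. These node sets are disjoint for different $i$. So the paths prescribe a partial bijection at each node, and any completion gives the routing of step 2.

For a quiet $\sigma$, exactly $m-\beta_\sigma\ge m/2$ legs start at $v_\sigma$. If $\sigma>0$, the same number of legs end there. Step 4 therefore reassembles all legs into a routing. ∎

**Lemma 11.** *Every leg has weight at most $2B^*$.*

*Proof.* We first show that the quiet slots in $[\sigma_i,\sigma_{i+1})$ have total length at most $B^*$. Let $\tau$ be the last of them.

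If $\tau=\sigma_i$, this single slot has length $0$ or is spanned by a delivery, so the claim holds. Otherwise $(\sigma_i,\tau)$ is not clearable. Hence some path of an optimal routing spans $\sigma_i$ by a delivery arc and has no rest arc in $(\sigma_i,\tau]$. This path pays for all the quiet slots in question, and the claim follows.

In the routing of step 2, every path has a rest arc in each range $[\sigma_i,\sigma_{i+1}]$. Indeed, it is either idle at $\sigma_i$ or follows a recorded path.

The quiet slots spanned by the delivery arcs of a leg are consecutive among all quiet slots. By the preceding paragraph, they include at most one of the $\sigma_i$. So they lie within two consecutive ranges of the form $[\sigma_i,\sigma_{i+1})$. ∎

**Theorem 4.** *If $c_j=t_j^R-t_j^L$ for every $j$, then Algorithm 2 is a $4$-approximation for MBP for every feasible $m$.*

*Proof.* The legs have total weight $\sum_{\sigma\text{ quiet}}\beta_\sigma\lambda_\sigma$. Besides the weight of its legs, a drone pays at most the total length of the slots that are not quiet. Each of those has $\beta_\sigma>m/2$. By Lemmas 5, 10 and 11, the load is at most
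$$2B^*+\frac2m\sum_{\sigma\text{ quiet}}\beta_\sigma\lambda_\sigma+\sum_{\sigma\text{ not quiet}}\lambda_\sigma\ \le\ 2B^*+\frac2m\sum_jc_j\ \le\ 4B^*. \qquad ∎$$

## 6 Conclusion

A constant-factor increase in the battery replaces spare drones when $m\ge\Delta$. Unless P = NP, it does not do so under the weaker condition $m\ge\Delta-\Delta^\epsilon$. For flight-time costs, the least battery can be approximated within $4$ for every feasible fleet.

We do not claim that the constants $3$, $7$ and $4$ are optimal. For general MBP, a wide gap remains between our lower bound and the ratio $m$ that every schedule achieves. Is there an $O(\log m)$-approximation?

## References

1. S. Jana, P. S. Mandal. Approximation algorithms for drone delivery scheduling problem. NETYS 2023; arXiv:2211.06636.
2. F. Betti Sorbelli, F. Corò, S. K. Das, L. Palazzetti, C. M. Pinotti. Greedy algorithms for scheduling package delivery with multiple drones. ICDCN 2022.
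3. S. Anupam, N. Lu, J. Sragow. Algorithms for multiple drone-delivery scheduling problem (MDSP). arXiv:2306.10368.
4. L. Fleischer, M. X. Goemans, V. S. Mirrokni, M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. Math. Oper. Res., 2011.
5. U. Pferschy, J. Schauer. The knapsack problem with conflict graphs. J. Graph Algorithms Appl., 2009.
6. L. Epstein, A. Levin. On bin packing with conflicts. SIAM J. Optim., 2008.
7. S. Jana, P. S. Mandal. Approximating energy-constrained drone delivery packing problem for last-mile logistics. arXiv:2604.23015.
8. M. Fischetti, S. Martello, P. Toth. Approximation algorithms for fixed job schedule problems. Oper. Res., 1992.
9. H. L. Bodlaender, K. Jansen, G. J. Woeginger. Scheduling with incompatible jobs. Discrete Appl. Math., 1994.
10. S. Das, A. Wiese. On minimizing the makespan when some jobs cannot be assigned on the same machine. ESA 2017.
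11. H. Furmańczyk, T. Pikies, I. Sokołowska, K. Turowski. Approximation algorithms for job scheduling with block-type conflict graphs. Comput. Oper. Res., 2024.
12. H. L. Bodlaender, K. Jansen. Restrictions of graph partition problems, Part I. Theoret. Comput. Sci., 1995.
13. J. Vygen. NP-completeness of some edge-disjoint paths problems. Discrete Appl. Math., 1995.
14. T. Dokka, M. Goerigk. The multi-level bottleneck assignment problem: complexity and solution methods. Preprint, 2019.
15. U. Bhaskar, K. Eickhoff, L. Kauther, J. Matuschke, B. Peis, L. Vargas Koch. On the approximability of train routing and the min-max disjoint paths problem. ESA 2025.
16. S. Even, A. Itai, A. Shamir. On the complexity of timetable and multicommodity flow problems. SIAM J. Comput., 1976.
17. J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. J. ACM, 2007.
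18. E. G. Coffman, M. Yannakakis. Permuting elements within columns of a matrix in order to minimize maximum row sum. Math. Oper. Res., 1984.
19. S. Barman, V. Viswanathan. Equitable colorings of vertex-weighted graphs. Preprint.

**Table 1.** Main symbols.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$, $m$ | Numbers of deliveries and drones | $H_q$, $G_i$, $K$ | Networks and core of the reduction |
| $B$ | Battery budget | $g_q$ | $q(q+1)/2$ |
| $B^*$ | Minimum load of a schedule | $d$ | $\max\{0,\Delta+1-m\}$ |
| $f(m)$ | Optimum profit with budget $B$ | $A_j$ | Earlier deliveries conflicting with $j$ |
| $\Delta$, $\omega$ | Maximum degree and clique number | $C_j$ | Deliveries from $j$ onwards conflicting with $A_j$ |
| $\mathcal W$, $\mathcal P$ | Total cost and total profit | $\beta_\sigma$, $\lambda_\sigma$ | Occupancy and length of slot $\sigma$ |
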